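# Finite-dimensional dynamic programming for almost every smooth Volterra control problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonconvex optimal control of nonlinear Volterra integral equations with a sufficiently smooth kernel, a compact control set, and no state constraints. For almost every forcing term and running cost, in the sense of prevalence, we remove the memory without error: a control is globally optimal if and only if it solves an ordinary control problem of fixed finite dimension, built from its own state and co-state. Iterating this construction converges geometrically to the optimal value from any initial control. We also give an algorithm that certifies accuracy ε for every problem in our class, at a cost polynomial in 1/ε for almost every one. The exponent depends on the problem in general; for Hammerstein kernels it depends only on the dimensions and the order of smoothness. Unless P = NP, no algorithm has polynomial cost on every problem in the class.

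## 1. Introduction.

For an ordinary differential equation of fixed dimension, dynamic programming solves a nonconvex control problem globally, to accuracy ε, at a cost polynomial in 1/ε. This depends on having a finite-dimensional state, which systems with memory generally lack. We consider the equation

$$x(t)=x_0(t)+\int_0^t f(t,s,x(s),u(s))\,ds,\qquad 0\le t\le 1, \tag{1.1}$$

with $x(t)\in\mathbb R^n$, and the cost

$$J(u)=F_0(x(1))+\int_0^1F(t,x(t),u(t))\,dt. \tag{1.2}$$

A control is any measurable function with values in a compact set $\mathbf U\subset\mathbb R^m$, and $x_u$ denotes its state. We assume no convexity, and the value $V=\inf J$ need not be attained. The co-state of $u$ is the row vector $\psi_u$ that solves

$$\psi_u(t)=F_x(t,x_u(t),u(t))+\nabla F_0(x_u(1))f_x(1,t,x_u(t),u(t))+\int_t^1\psi_u(s)f_x(s,t,x_u(t),u(t))\,ds. \tag{1.3}$$

The extremum principle based on (1.3) is only a necessary condition [V].

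To obtain sufficient conditions, Belbas [B1] introduced a dynamic programming recursion over control histories. For controls with a prescribed Lipschitz constant, it has error $O(1/N)$ with $N$ time steps, and its cost is exponential in $N$. In [B2] he replaced $f$ by a polynomial in $t$, which turns (1.1) into an ordinary system. The dimension of that system must grow as the error decreases, so the resulting cost bound is again not polynomial. Section 4 of [B2] suggests combining dynamic programming for the ordinary system with the Volterra co-state in an iteration.

Other exact formulations use Hamilton–Jacobi equations in function spaces [CT, BF], and finite-dimensional approximations have been analyzed for linear-quadratic problems [AMP]. Houska and Chachuat [HC] give a global method for optimization in Hilbert space, with general cost bounds that grow faster than any power of 1/ε. We know of no earlier exact finite-dimensional reduction, or polynomial cost bound, for generic nonconvex Volterra problems.

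Fix $r\ge2$ and a kernel $f$ with the finite smoothness specified in section 2. We prove the following for almost every pair $(x_0,F)$ of class $C^r$.

**(a)** There is a finite dimension in which ordinary dynamic programming, coupled with (1.1) and (1.3), gives a necessary and sufficient condition for global optimality. It also measures $J(u)-V$ within 20 percent for every control $u$. From any initial control, $O(\log(1/\varepsilon))$ ordinary problems of that same dimension produce an ε-optimal control (theorem 4.1).

**(b)** An algorithm that certifies its answer on every problem of the class has cost polynomial in 1/ε. In general the exponent depends on the problem. If $f=A(t,s)g(s,x,u)$ with $g\in\mathbb R^\ell$, the exponent is $O(\ell r+m)$ (theorem 5.1). This case includes the hereditary population models of [B1], when their coefficients are smooth and their trajectories are uniformly bounded.

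Theorem 6.1 shows that exceptional problems cannot be avoided in (b) unless P = NP. We make no assumption about the structure of optimal controls.

The proof has two parts. First, we replace the kernel by a simpler one and use a reference control to correct both the forcing term and the running cost. The remaining error is quadratic in the change of the derivatives of $J$ with respect to $(x_0,F)$. Second, for almost every $(x_0,F)$, these derivatives differ by $O(\sqrt\varepsilon)$, in a weak norm, between any two ε-optimal controls. Thus a fixed approximation of the kernel causes an error that is a small fraction of the current optimality gap, however small that gap is.

Several ideas are borrowed. Correcting a simplified model by states and multipliers goes back to Roberts [Rb], and our penalty is an augmented Lagrangian [Rk]. Quadratic growth for almost every linear perturbation is known in finite dimensions, through Alexandrov's theorem (see [BDL]). Using random perturbations to isolate an optimum and bound running time is the method of [MVV, BV]; the latter belongs to smoothed analysis [ST]. The algorithm of section 5 uses range reduction, as in [RS].

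## 2. The Volterra control problem with variable data.

We write $C^a$ for the functions with bounded continuous derivatives up to order $a$. Fix an integer $r\ge2$ and a bound $M$, and put

$$k=2r+16,\qquad q=4k+5.$$

The following conditions are assumed throughout.

**(i).** $\mathbf U$ is nonempty, compact, and contained in the ball of radius $M$, and $\|F_0\|_{C^2}\le M$.

**(ii).** The kernel has an expansion

$$f(t,s,x,u)=\sum_{i\ge1}A_i(t,s)g_i(s,x,u),\qquad \|A_i\|_{C^q}\le Mi^{-8},\quad \|g_i\|_{C^r}\le M, \tag{2.1}$$

where $A_i:[0,1]^2\to\mathbb R^n$ and $g_i:[0,1]\times\mathbb R^{n+m}\to\mathbb R$.

**(iii).** The *datum* $\theta=(x_0,F)$ has norm at most $M$ in
$$\mathcal D=C^r([0,1];\mathbb R^n)\times C^r([0,1]\times\mathbb R^{n+m}).$$

We speak of the *Hammerstein case* when (2.1) has finitely many terms, say $\ell$. The letter $C$ denotes computable constants that depend only on $n,m,r,M$, and also on $\ell$ in that case.

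Let $c_1=1$, $c_{2p}(t)=\cos\pi pt$, $c_{2p+1}(t)=\sin\pi pt$. Before expanding a function of $t$ or of $(t,s)$ in this system, we extend it with period 2 by a fixed higher-order reflection and a cut-off. This increases the norms we use by at most a constant factor.

Condition (ii) is only a smoothness requirement: it holds, with some $M$, for every $f\in C^{q+r+8}$. Indeed, the $p$-th Fourier coefficient of $f$ in $t$ then has $C^r$ norm $O(p^{-q-8})$. Its components, multiplied by $p^{q+8}$, serve as the $g_i$. If all trajectories stay in a bounded set, as assumed in [B1], global boundedness is obtained by a cut-off in $(x,u)$.

We shall vary the datum in two families of directions:

- *forcing directions* $p^{-r}c_p(t)\,b$, where $b$ is a coordinate vector of $\mathbb R^n$; these have level $p$;
- *cost directions* $p^{-r}c_p(s)g_i(s,x,u)$; these have level $\max(i,p)$.

List them together, by increasing level, as $\phi_1,\phi_2,\dots\in\mathcal D$. Then

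$$\|\phi_j\|_{\mathcal D}\le C,\qquad j\le(n+1)(\text{level of }\phi_j)^2. \tag{2.2}$$

The letter $\alpha$ will index forcing directions, $\beta$ cost directions, and $j$ either kind. All estimates are uniform over the ball of radius $M+10\sup_j\|\phi_j\|_{\mathcal D}$ in $\mathcal D$.

For continuous $h:[0,1]\to\mathbb R^n$, put
$$\langle\psi_u,h\rangle=\nabla F_0(x_u(1))h(1)+\int_0^1\psi_u(t)h(t)\,dt.$$
The *sensitivity* $z(u)=z(u;\theta)$ and the *excess* $e(u)$ of a control are

$$z_\alpha(u)=\langle\psi_u,\phi_\alpha\rangle,\qquad z_\beta(u)=\int_0^1\phi_\beta(s,x_u(s),u(s))\,ds,\qquad e(u)=J(u)-V.$$

For sequences we use the norm $\|z\|=\sup_jj^{-3}|z_j|$.

**Lemma 2.1.** The functions $J(u;\cdot)$ and $z_j(u;\cdot)$ are bounded and Lipschitz on bounded subsets of $\mathcal D$, uniformly in $u$ and $j$. For every continuous $h$,

$$|J(u;x_0+h,F)-J(u;x_0,F)-\langle\psi_u,h\rangle|\le C\|h\|_\infty^2. \tag{2.3}$$

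In particular, there is an integer $1\le\Lambda\le C$ such that $|J|\le\Lambda$, $|z_j|\le\Lambda$, and, for $|\tau|\le1$ and all $j,j'$,

$$\begin{aligned}|z_{j'}(u;\theta+\tau\phi_j)-z_{j'}(u;\theta)|&\le\Lambda|\tau|,\\ |J(u;\theta+\tau\phi_j)-J(u;\theta)-\tau z_j(u;\theta)|&\le\Lambda\tau^2.\end{aligned} \tag{2.4}$$

**Proof:** Let $y$ be the change in the state caused by adding $h$ to $x_0$. Gronwall's inequality gives $\|y\|_\infty\le C\|h\|_\infty$. By Taylor's formula,
$$y(t)-\int_0^tf_x(t,s,x_u,u)y(s)\,ds=h(t)+O(\|h\|_\infty^2),$$
and the cost changes by $\nabla F_0(x_u(1))y(1)+\int_0^1F_xy\,dt+O(\|h\|^2_\infty)$. By (1.3) and Fubini's theorem, the linear part equals $\langle\psi_u,\,y-\int_0^{\cdot}f_xy\,ds\rangle$. This proves (2.3).

The coefficients of (1.3) are bounded and are Lipschitz functions of the datum in the supremum norm. By Gronwall's inequality the same is true of $\psi_u$. The remaining assertions follow, since $J$ is affine in $F$. ///

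**Definition 2.1.** Let $K\ge1$. A datum is *$K$-regular* if

$$|z_j(u)-z_j(v)|^2\le Kj^4\,\big(e(u)+e(v)\big)\quad\text{for all } j \text{ and all controls } u,v. \tag{2.5}$$

It is *regular* if it is $K$-regular for some $K$. ///

A Borel subset of a Banach space is *prevalent* if some compactly supported probability measure gives full measure to each of its translates [HSY]. This is what we mean by "almost every". In finite dimensions it agrees with full Lebesgue measure.

**Theorem 2.1.** Let $0<\sigma\le1$, let the $\omega_j$ be independent and uniform on $[-1,1]$, and set

$$\theta^\omega=\theta+\sigma\sum_jj^{-2}\omega_j\phi_j. \tag{2.6}$$

The probability that $\theta^\omega$ is not $K$-regular is at most $C/(\sigma K)$. Consequently, for every kernel satisfying (ii), the regular data are prevalent in $\mathcal D$.

**Proof:** We may assume $K\ge32\Lambda$, since otherwise the bound is trivial. Fix $j$ and condition on all the other random variables. Then $\theta^\omega=\theta'+y\phi_j$, where $y\in[-1,1]$ has density at most $j^2/(2\sigma)$. Put $\varphi(y)=V(\theta'+y\phi_j)$ for $|y|\le3$.

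By lemma 2.1, $\varphi$ is an infimum of functions whose derivatives are bounded by $\Lambda$ and are $\Lambda$-Lipschitz. Hence $\Lambda y^2/2-\varphi(y)$ is convex and $4\Lambda$-Lipschitz. Its second derivative on $(-3,3)$ is a positive measure $\mu$ of mass at most $8\Lambda$. Let $\mu^*$ be the centered maximal function of $\mu$. For $|y|\le1$ and $0<\tau\le1$,

$$2\varphi(y)-\varphi(y+\tau)-\varphi(y-\tau)\le\tau\,\mu\big((y-\tau,y+\tau)\big)\le2\tau^2\mu^*(y).$$

The Hardy–Littlewood inequality says that $\{\mu^*>a\}$ has length at most $3\mu(\mathbb R)/a$. Take $a=Kj^4/16$. Outside an event of probability at most $192\Lambda/(\sigma Kj^2)$, we obtain

$$\varphi(y+\tau)+\varphi(y-\tau)\ge2\varphi(y)-\tfrac18Kj^4\tau^2\quad\text{for all }0<\tau\le1. \tag{2.7}$$

Now take any controls $u,v$, and put $E=e(u)+e(v)\le4\Lambda$, with all quantities evaluated at $\theta^\omega$. Using $u$ at $y+\tau$ and $v$ at $y-\tau$, we get from (2.4)
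$$\varphi(y+\tau)+\varphi(y-\tau)\le2\varphi(y)+E+\tau\big(z_j(u)-z_j(v)\big)+2\Lambda\tau^2.$$
Combine this with (2.7), and then exchange $u$ and $v$. The result is
$$|z_j(u)-z_j(v)|\le E/\tau+\big(\tfrac18Kj^4+4\Lambda\big)\tau.$$
Choose $\tau^2=E/(\frac18Kj^4+4\Lambda)\le1$, or let $\tau\to0$ if $E=0$. This gives (2.5) for the index $j$. Summing the exceptional probabilities over $j$ proves the first assertion.

By lemma 2.1, the $K$-regular data form a closed set, so the regular data form a Borel set. The random series in (2.6) has compact support, and its law does not depend on $\theta$. Every $\theta\in\mathcal D$ satisfies (iii) once $M$ is enlarged, so $\theta^\omega$ is almost surely regular for every $\theta$. ///

## 3. Results on approximation by corrected ordinary control problems.

This section does not use regularity. A *splitting* is a decomposition $f=f^0+\rho$, together with an expansion

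$$\mathbf 1_{s\le t}\,\rho(t,s,x,u)=\sum_{\alpha,\beta}\rho_{\alpha\beta}\phi_\alpha(t)\phi_\beta(s,x,u),\qquad \kappa:=\sum_{\alpha,\beta}\alpha^3\beta^3|\rho_{\alpha\beta}|\le C. \tag{3.1}$$

Let $\bar z$ be any sequence with $\|\bar z\|<\infty$, regarded as a guess for the sensitivity. For a control $v$, define $\tilde x$ by

$$\tilde x(t)=\bar x_0(t)+\int_0^tf^0(t,s,\tilde x(s),v(s))\,ds,\qquad \bar x_0=x_0+\sum_{\alpha,\beta}\rho_{\alpha\beta}\bar z_\beta\phi_\alpha. \tag{3.2}$$

Put $\tilde z_\beta=\int_0^1\phi_\beta(s,\tilde x,v)\,ds$, and define the corrected cost

$$L^0(v;\theta,\bar z)=F_0(\tilde x(1))+\int_0^1F(s,\tilde x,v)\,ds+\sum_{\alpha,\beta}\rho_{\alpha\beta}\bar z_\alpha(\tilde z_\beta-\bar z_\beta). \tag{3.3}$$

The last term is a constant plus the integral of a running cost with $C^r$ norm at most $C\|\bar z\|$.

**Lemma 3.1.** Put
$$\Delta=\|z(v;\theta)-\bar z\|,\qquad h_\alpha=\sum_\beta\rho_{\alpha\beta}(\bar z_\beta-\tilde z_\beta),\qquad H=\sum_\alpha\alpha^3|h_\alpha|.$$
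Then

$$\sup_\beta\beta^{-3}|\tilde z_\beta-\bar z_\beta|\le C\Delta,\qquad |L^0(v;\theta,\bar z)-J(v;\theta)|\le\Delta H+CH^2. \tag{3.4}$$

**Proof:** By (3.1), the true state $x_v$ solves (3.2) with $z(v)$ in place of $\bar z$. Also by (3.1), the Lipschitz constant of $f^0$ in $x$ is at most $C$ for $s\le t$. Gronwall's inequality therefore gives $\|\tilde x-x_v\|_\infty\le C\Delta$. Hence $|\tilde z_\beta-z_\beta(v)|\le C\Delta$, and the first estimate follows.

Conversely, $\tilde x$ solves the true equation (1.1) with forcing term $x_0+h$, where $h=\sum_\alpha h_\alpha\phi_\alpha$. Thus
$$L^0(v;\theta,\bar z)=J(v;x_0+h,F)-\sum_\alpha\bar z_\alpha h_\alpha.$$
Since $\|h\|_\infty\le CH$, (2.3) gives
$$L^0(v;\theta,\bar z)-J(v;\theta)=\sum_\alpha\big(z_\alpha(v)-\bar z_\alpha\big)h_\alpha+O(H^2).$$
This is the second estimate. ///

To construct splittings, call $B\in C^k([0,1]^2)$ *flat* if its derivatives of orders $0,\dots,k$ vanish on the diagonal.

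**Lemma 3.2.** If $B$ is flat, then

$$\mathbf 1_{s\le t}B(t,s)=\sum_{p,p'}B_{pp'}\,\frac{c_p(t)c_{p'}(s)}{(pp')^r},\qquad |B_{pp'}|\le C\|B\|_{C^k}(pp')^{-8}. \tag{3.5}$$

**Proof:** The left side belongs to $C^k$. After periodic extension, $k$ integrations by parts bound its Fourier coefficients by $C\|B\|_{C^k}\max(p,p')^{-k}$. This is at most $C\|B\|_{C^k}(pp')^{-r-8}$. ///

Write Taylor's formula in the first variable as

$$f(t,s,x,u)=\sum_{a=0}^k\frac{(t-s)^a}{a!}(\partial_t^af)(s,s,x,u)+(t-s)^{k+1}\hat f(t,s,x,u).$$

Let $\Pi_d$ be the Bernstein operator of degree $d\ge1$ in $t$. Define $f_d$ by replacing $\hat f$ with $\Pi_d\hat f$ in this formula. Then $f_d=\sum_{a=0}^{d+k+1}t^a\gamma_a(s,x,u)$ with bounded Lipschitz coefficients. For $f^0=f_d$, equation (3.2) becomes the ordinary system

$$\dot w_a=\gamma_a(t,\tilde x,v),\qquad w_a(0)=0,\qquad \tilde x=\bar x_0(t)+\sum_at^aw_a, \tag{3.6}$$

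of dimension $n(d+k+2)$.

**Theorem 3.1.** For every $d$ there is a splitting with $f^0=f_d$ such that

$$|L^0(v;\theta,\bar z)-J(v;\theta)|\le\frac{C_1}{d}\,\|z(v;\theta)-\bar z\|^2\quad\text{for all } v,\bar z, \tag{3.7}$$

where $C_1\le C$.

**Proof:** Define $\hat A_i$ from $A_i$ as $\hat f$ was defined from $f$. The integral form of the remainder gives $\|\hat A_i\|_{C^{k+2}}\le C\|A_i\|_{C^{2k+3}}$. We have $f-f_d=\sum_iB_ig_i$, where the functions
$$B_i=(t-s)^{k+1}(\hat A_i-\Pi_d\hat A_i)$$
are flat.

For $\varphi\in C^{a+2}[0,1]$ one has $\|(\Pi_d\varphi-\varphi)^{(a)}\|_\infty\le C_ad^{-1}\|\varphi\|_{C^{a+2}}$ [F]. Since $\Pi_d$ commutes with $\partial_s$, it follows that $\|B_i\|_{C^k}\le Cd^{-1}i^{-8}$.

Apply lemma 3.2 to the components of each $B_i$. By (2.2), the term with indices $i,p,p'$ has $\alpha^3\beta^3\le C(ipp')^6$. We obtain (3.1) with
$$\kappa\le Cd^{-1}\sum_{i,p,p'}(ipp')^{-2}\le C/d.$$
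The first estimate in (3.4) gives $H\le C\kappa\Delta$, and the second then gives (3.7). ///

In the Hammerstein case, one side of the error can be made small without increasing the dimension.

**Theorem 3.2.** In the Hammerstein case, for every $\eta\in(0,1]$, $\theta$ and $\bar z$, there is an ordinary control problem of dimension $\ell(2k+3)$ whose cost $L$ satisfies, for all $v$,

$$-\eta\,\|z(v;\theta)-\bar z\|^2\le L(v;\theta,\bar z)-J(v;\theta)\le\frac{C_2}{\eta}\,\|z(v;\theta)-\bar z\|^2, \tag{3.8}$$

where $1\le C_2\le C$.

**Proof:** Write $f=Ag$, with $A$ an $n\times\ell$ matrix. Put
$$A^0(t,s)=\sum_{a=0}^{2k+2}\frac{(s-t)^a}{a!}(\partial_s^aA)(t,t),\qquad f^0=A^0g.$$
Equation (3.2) is then equivalent to the system

$$\dot w_0=g(t,\tilde x,v),\qquad \dot w_a=w_{a-1}\ \ (1\le a\le2k+2),\qquad w(0)=0,$$

with $\tilde x=\bar x_0(t)+\sum_a(-1)^a(\partial_s^aA)(t,t)w_a$.

The function $A-A^0$ belongs to $C^{2k+3}$ and is $O(|t-s|^{2k+3})$. Hence $E=(-\partial_s)^{k+2}(A-A^0)$ is flat. Taylor's formula in $s$ gives, for $s\le t$,

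$$(A-A^0)(t,s)=\int_s^tE(t,\tau)\frac{(\tau-s)^{k+1}}{(k+1)!}\,d\tau. \tag{3.9}$$

Apply lemma 3.2 to both factors of the integrand and collect terms:
$$\mathbf 1_{\tau\le t}E(t,\tau)=\sum_\alpha\phi_\alpha(t)E_\alpha(\tau),\qquad \frac{(\tau-s)_+^{k+1}}{(k+1)!}\,g(s,x,u)=\sum_\beta S_\beta(\tau)\phi_\beta(s,x,u).$$
Here $E_\alpha$ is a row and $S_\beta$ is a column, both of length $\ell$. By (2.2) and (3.5),
$$\sum_\alpha\alpha^3\|E_\alpha\|_{C^r}+\sum_\beta\beta^3\|S_\beta\|_{C^r}\le C.$$
By (3.9), the numbers $\rho_{\alpha\beta}=\int_0^1E_\alpha S_\beta\,d\tau$ define a splitting.

Observe that $\sum_\beta S_\beta\tilde z_\beta$ is the state component $w_{k+1}$. Put $\bar w=\sum_\beta S_\beta\bar z_\beta$ and $\Omega=\|w_{k+1}-\bar w\|_{L^2}$. Then $h_\alpha=\int_0^1E_\alpha(\bar w-w_{k+1})\,d\tau$, so $H\le C\Omega$. Lemma 3.1 now gives $\Omega\le C\Delta$ and
$$|L^0-J|\le C\Delta\Omega+C\Omega^2\le\eta\Delta^2+\lambda\Omega^2,$$
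with $\lambda=C/\eta$ for a sufficiently large $C$. Define
$$L=L^0+\lambda\int_0^1|w_{k+1}(t)-\bar w(t)|^2\,dt.$$
The added term is an ordinary running cost, and $-\eta\Delta^2\le L-J\le\eta\Delta^2+2\lambda\Omega^2$. This proves (3.8). ///

## 4. Exact solution of the Volterra control problem by ordinary dynamic programming.

We use the splitting of theorem 3.1, so that $\rho=f-f_d$, and take $\bar z=z(u)$ for a reference control $u$. All the series can then be summed by (3.1). The forcing term of the ordinary system (3.6) becomes
$$\bar x_0(t)=x_0(t)+\int_0^t\rho(t,s,x_u(s),u(s))\,ds.$$
Define
$$Q_u(s,x,v)=\nabla F_0(x_u(1))\rho(1,s,x,v)+\int_s^1\psi_u(t)\rho(t,s,x,v)\,dt,$$
which is the contribution of $\rho$ to the Volterra Hamiltonian. The cost (3.3) becomes

$$L_u(v)=F_0(\tilde x(1))+\int_0^1\big[F(s,\tilde x,v)+Q_u(s,\tilde x,v)-Q_u(s,x_u,u)\big]\,ds. \tag{4.1}$$

For $v=u$ we have $\tilde x=x_u$, so $L_u(u)=J(u)$.

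By ordinary dynamic programming [BC, chapter III], $\inf_vL_u(v)=\mathcal W_u(0,0)$, where $\mathcal W_u$ is the viscosity solution on $[0,1]\times\mathbb R^{n(d+k+2)}$ of

$$\begin{gathered}\partial_t\mathcal W+\min_{v\in\mathbf U}\Big\{\sum_a\nabla_{w_a}\mathcal W\;\gamma_a(t,\tilde x,v)+F(t,\tilde x,v)+Q_u(t,\tilde x,v)\Big\}=0,\\ \mathcal W(1,w)=F_0(\tilde x(1,w))-\int_0^1Q_u(s,x_u,u)\,ds.\end{gathered} \tag{4.2}$$

Here $\tilde x=\tilde x(t,w)=\bar x_0(t)+\sum_at^aw_a$.

**Theorem 4.1.** Assume (i)–(iii). Let the datum be $K$-regular, as almost every datum is for some $K$, and let $d\ge5C_1K$.

(a) Every control $u$ satisfies
$$\tfrac45\big(J(u)-V\big)\le J(u)-\mathcal W_u(0,0)\le\tfrac65\big(J(u)-V\big).$$

(b) A control $u$ is globally optimal for (1.1)–(1.2) if and only if it minimizes $L_u$. In that case the Volterra problem and the ordinary problem (3.6), (4.1) have the same value, the same optimal controls, and the same minimizing sequences.

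(c) Let $u_0$ be any control, and choose $u_{\nu+1}$ with $L_{u_\nu}(u_{\nu+1})\le\inf L_{u_\nu}+\xi$. Then
$$J(u_\nu)-V\le2^{-\nu}\big(J(u_0)-V\big)+\tfrac52\xi.$$

**Proof:** By (2.5), $\|z(u)-z(v)\|^2\le K(e(u)+e(v))$. Substituting in (3.7) gives, for all $u$ and $v$,

$$V+\tfrac45e(v)-\tfrac15e(u)\le L_u(v)\le V+\tfrac65e(v)+\tfrac15e(u). \tag{4.3}$$

Taking infima over $v$ gives $|\mathcal W_u(0,0)-V|\le e(u)/5$, which is (a).

Since $L_u(u)=J(u)$, part (a) implies the equivalence in (b). The rest of (b) is (4.3) with $e(u)=0$.

For (c), (4.3) gives
$$\tfrac45e(u_{\nu+1})-\tfrac15e(u_\nu)\le\tfrac15e(u_\nu)+\xi.$$
Thus $e(u_{\nu+1})\le\frac12e(u_\nu)+\frac54\xi$, and the claim follows by induction. ///

**Remark 4.1.** For the random datum (2.6), any degree $d\ge C/(\sigma\vartheta)$ suffices with probability at least $1-\vartheta$. This degree is independent of the required accuracy. ///

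**Remark 4.2.** The proofs of theorem 2.1 and of (4.3) never modify a control. Parts (b) and (c) therefore also hold for almost every datum when both problems are restricted to any fixed nonempty class of controls, such as the Lipschitz class of [B1]. ///

## 5. A method with certified error, and estimation of its computational cost.

Theorem 4.1 gives no way to verify that a chosen $d$ is large enough. We now construct a method that certifies its answer without knowing $K$.

A problem is presented by oracles. One returns the values of $x_0,F,F_0,A_i,g_i$ and of their assumed derivatives, at rational points and to any requested precision. Another lists a $\xi$-net of $\mathbf U$ with at most $C\xi^{-m}$ points, also to any precision. Cost means the number of steps of a deterministic Turing machine with these oracles. The numbers $n,m,r,M,\ell$ are fixed, and $1/\varepsilon$ is an integer greater than 1.

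We need a standard estimate for ordinary problems; compare [G].

**Lemma 5.1.** Consider $\dot w=G(t,w,v)$, $w(0)=0\in\mathbb R^D$, with cost $L(v)=\Phi_0(w(1))+\int_0^1\Phi(t,w,v)\,dt$. Suppose that $G,\Phi,\Phi_0$ have bounds and Lipschitz constants at most $R\ge1$. For $0<\xi\le1$, one can find a step control $v$ and a number $W$ such that

$$W\le\inf L\le L(v)\le W+\xi. \tag{5.1}$$

This takes $O(p^{4D+2m+3})$ arithmetic operations and evaluations of the data to accuracy $p^{-2}$, where $p=\lceil e^{C_DR}/\xi\rceil$ and $C_D$ depends only on $D$.

**Proof:** Take any control $v$, with trajectory $w$. On $[i/p,(i+1)/p]$, the mean of $(G,\Phi)(i/p,w(i/p),v(t))$ is a convex combination of $D+2$ of the values $(G,\Phi)(i/p,w(i/p),\mathbf U)$, by Carathéodory's theorem. Round the weights to multiples of $1/p$ with sum 1, and round the control values to a $p^{-2}$-net. Using these values for the corresponding fractions of the interval gives a control $v'$ that is constant on steps of length $p^{-2}$. It satisfies
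$$\sup_t\Big|\int_0^t\big[(G,\Phi)(s,w,v')-(G,\Phi)(s,w,v)\big]ds\Big|=O(DR^2/p).$$
By Gronwall's inequality, $|L(v')-L(v)|\le\xi/4$ when $C_D$ is large enough.

For such step controls, apply Euler's scheme with step $p^{-2}$, rounding each state to $p^{-4}\mathbb Z^D$. Again by Gronwall's inequality, this computes the cost within $\xi/4$. There are $O(p^{4D+3})$ pairs of a time and a reachable lattice state, with $O(p^{2m})$ choices at each. Bellman's recursion finds a best discrete control. Its computed cost, less $\xi/2$, serves as $W$. ///

The ordinary systems of section 3 stay in a known cube. Replacing $w$ by its projection onto that cube in their data makes lemma 5.1 applicable.

**Theorem 5.1.** There is an algorithm that, for every problem satisfying (i)–(iii) and every ε, returns a step control $v$ and numbers $V^-,V^+$ with
$$V^-\le V\le J(v)\le V^+\le V^-+\varepsilon.$$
If the datum is $K$-regular, its cost is at most $C(K)\,\varepsilon^{-CK^2}$. In the Hammerstein case, the cost for a $K$-regular datum is at most

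$$\exp(CK^4)\;\varepsilon^{-c(\ell r+m)}, \tag{5.2}$$

where $c$ is an absolute constant. In particular, the cost is polynomial in 1/ε for almost every datum.

**Proof:** We describe the algorithm, prove that its bounds are always valid, show that its tests eventually succeed, and count the operations.

*The algorithm.* A *run* has an integer parameter $\Gamma\ge\Lambda$; the first run has $\Gamma=\Lambda$. Put $\eta=1/(32\Gamma^2)$, and use ordinary problems satisfying (3.8). In the Hammerstein case they come from theorem 3.2. In the general case they come from theorem 3.1, with $d=\lceil C_1/\eta\rceil$ and $C_2=1$.

The run has stages $\delta=1,\frac12,\frac14,\dots$. Each stage starts with a finitely supported sequence $\zeta$ such that

$$e(u)\le\delta^2\quad\Longrightarrow\quad|z_j(u)-\zeta_j|\le\Gamma\delta j^2\ \text{ for all } j. \tag{5.3}$$

For $\delta=1$ this holds with $\zeta=0$. A stage has four steps.

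1. Let $\mathbf B=\{z:|z_j-\zeta_j|\le2\Gamma\delta j^2\text{ for all }j\}$ and $P=\lceil2\Gamma\sqrt{C_2/\eta}\,\rceil$. Divide each of the first $P$ sides of $\mathbf B$ into $P$ equal parts. Let $\mathbf N$ be the set of centers of the resulting $P^P$ boxes. Every point of $\mathbf B$ lies within $2\Gamma\delta/P\le\delta\sqrt{\eta/C_2}$ of $\mathbf N$ in the norm $\|\cdot\|$. The size of $\mathbf N$ is independent of $\delta$.

2. Call $j$ *active* if $\Gamma\delta j^2<2\Lambda$, and put $\tau_j=\delta/j^2$. The *trial data* are $\theta$ and $\theta\pm\tau_j\phi_j$ for active $j$. For each trial datum $\theta'$ and each $\bar z\in\mathbf N$, apply lemma 5.1 to $L(\cdot;\theta',\bar z)$ with $\xi=\delta^2$. For each trial datum, keep the smallest $W$ obtained. Call these numbers $W_0$ and $W_j^\pm$, and let $v_0$ be the control belonging to $W_0$.

3. Compute $\bar J$ with $J(v_0)\le\bar J\le J(v_0)+\delta^2$. For active $j$, put
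$$a_j=\frac{W_j^+-\bar J-(\Lambda+2)\delta^2}{\tau_j},\qquad b_j=\frac{\bar J-W_j^-+(\Lambda+2)\delta^2}{\tau_j}.$$
Test whether
$$\bar J-W_0\le6\delta^2\quad\text{and}\quad b_j-a_j\le\Gamma\delta j^2\ \text{ for all active } j. \tag{5.4}$$
If the test fails, double $\Gamma$ and start a new run.

4. If $7\delta^2\le\varepsilon$, return $v_0$, $V^-=W_0-\delta^2$ and $V^+=\bar J$. Otherwise set $\zeta_j=(a_j+b_j)/2$ for active $j$ and $\zeta_j=0$ for the others, and halve $\delta$.

*Validity for every datum.* Assume (5.3), and let $e(u)\le\delta^2$. By (2.4) and $\Gamma\ge\Lambda$, we have $z(u;\theta')\in\mathbf B$ for every trial datum. At a nearest point $\bar z\in\mathbf N$, the upper bound in (3.8) gives
$$L(u;\theta',\bar z)\le J(u;\theta')+\delta^2.$$
Taking $\theta'=\theta$ and letting $e(u)\to0$, we obtain

$$W_0\le V+\delta^2. \tag{5.5}$$

For the other trial data, (2.4) and $J(u)\le\bar J+\delta^2$ give
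$$W_j^\pm\le\bar J\pm\tau_jz_j(u)+(\Lambda+2)\delta^2.$$
Hence $a_j\le z_j(u)\le b_j$ for active $j$. For inactive $j$ we have $|z_j(u)|\le\Lambda\le\Gamma(\delta/2)j^2$.

Thus (5.4) implies (5.3) at the next stage. By (5.4) and (5.5), any returned answer is correct.

*Success for regular data.* Let $\theta$ be $K$-regular and $\Gamma\ge K+4\Lambda+22$. By (2.5), along a minimizing sequence each $z_j$ converges to a limit $z_j^*$, and
$$|z_j(v)-z_j^*|\le j^2\sqrt{Ke(v)}\quad\text{for every control } v.$$
Here and below, $e$ and $V$ refer to $\theta$. By (5.3), $\|z^*-\bar z\|\le3\Gamma\delta$ for $\bar z\in\mathbf N$. With (2.4), this gives
$$\|z(v;\theta')-\bar z\|\le\sqrt{Ke(v)}+4\Gamma\delta$$
for every trial datum. The lower bound in (3.8) and the choice of $\eta$ now imply

$$L(v;\theta',\bar z)\ge J(v;\theta')-\tfrac12e(v)-\delta^2\quad\text{for all } v. \tag{5.6}$$

Take $\theta'=\theta$ and $v=v_0$. By (5.1) and (5.5),
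$$V+\tfrac12e(v_0)-\delta^2\le W_0+\delta^2\le V+2\delta^2.$$
Therefore $e(v_0)\le6\delta^2$ and $\bar J\le V+7\delta^2$. Also $\bar J-W_0\le\frac12e(v_0)+3\delta^2\le6\delta^2$, which is the first test in (5.4).

For $\theta'=\theta\pm\tau_j\phi_j$, (5.6) and (2.4) give
$$L(v;\theta',\bar z)\ge V\pm\tau_jz_j^*+\tfrac12e(v)-\delta\sqrt{Ke(v)}-(\Lambda+1)\delta^2.$$
Since $\frac12e-\delta\sqrt{Ke}\ge-\frac12K\delta^2$, it follows from (5.1) that
$$W_j^\pm\ge V\pm\tau_jz_j^*-\big(\tfrac12K+\Lambda+2\big)\delta^2.$$
Consequently
$$\tau_j(b_j-a_j)=2\bar J-W_j^+-W_j^-+2(\Lambda+2)\delta^2\le(K+4\Lambda+22)\delta^2\le\Gamma\delta^2.$$
This is the second test. The run therefore succeeds, and every run performed has $\Gamma\le CK$, whatever ε may be.

*Termination for arbitrary data.* Let $\delta_*$ be the largest of $1,\frac12,\dots$ with $7\delta_*^2\le\varepsilon$. If $\Gamma\delta_*\ge2\Lambda$, no index is ever active, and $\zeta$ remains zero. Then
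$$\|z(v)-\bar z\|\le\Lambda+2\Gamma\delta\le4\Gamma\delta,$$
so (5.6) holds for $\theta'=\theta$ without regularity. The first test succeeds as before, and the second is empty.

*The cost.* A run has $O(\log(1/\varepsilon))$ stages, and a stage solves $O(P^P\delta^{-1/2})$ ordinary problems, where $P\le C\Gamma^2$.

Each accepted interval $[a_j,b_j]$ meets $[-\Lambda,\Lambda]$ and has length less than $2\Lambda$. Hence $|\zeta_j|\le2\Lambda$ and $\|\bar z\|\le C\Gamma$ at every stage. The constant $R$ in lemma 5.1 is therefore bounded in terms of $\Gamma$, independently of $\delta$. In the general case, $D\le C\Gamma^2$. In the Hammerstein case, $D=\ell(4r+35)$ and $R\le C\Gamma^4$, because $\lambda\le C\Gamma^2$ and the $C^1$ norms of $\bar x_0$, $\bar w$ and the added running cost in (3.3) are at most $C\Gamma$.

It remains to account for evaluating the data of the ordinary problems. By (2.1) and (3.5), their defining series have tails $O(1/N)$ when all indices are truncated at level $N$. The coefficients are integrals of Lipschitz functions over an absolutely bounded number of variables. Truncation and rectangle rules thus give accuracy $\xi'$ at a cost polynomial in $1/\xi'$, with an absolute exponent. The constant depends on $\Gamma$, and does so polynomially in the Hammerstein case. Likewise, $\bar J$ is computed at polynomial cost by Euler's rule for (1.1), on a grid refining the steps of $v_0$.

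A run consequently costs at most $C(\Gamma)\varepsilon^{-c'(D+m)}$, with $c'$ absolute. In the Hammerstein case, $C(\Gamma)\le\exp(C\Gamma^4)$. Summing over the runs with $\Gamma\le CK$ proves both bounds. ///

**Remark 5.1.** By theorem 2.1, in the Hammerstein case the random problem (2.6) is solved at cost at most
$$\exp\big(C(\sigma\vartheta)^{-4}\big)\,\varepsilon^{-c(\ell r+m)},$$
simultaneously for all ε, with probability at least $1-\vartheta$. The size of the perturbation affects the constant but not the exponent. The certificate concerns the perturbed problem, whose value differs from the original value by at most $C\sigma$. ///

## 6. Remarks on the exceptional problems.

The words "almost every" cannot be removed from the cost bound, even if the constant and the exponent may both depend on the problem.

**Theorem 6.1.** Let $n=m=\ell=1$, and let $M$ be sufficiently large in terms of $r$. Suppose that a deterministic algorithm computes $V$ within ε for all problems satisfying (i)–(iii). If its cost on each individual problem is bounded by some polynomial in 1/ε, then P = NP.

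**Proof:** For $N\ge2$, divide $[1/(N+1),1/N]$ into $N$ cells of length $h_N=1/(N^2(N+1))$, numbered from left to right. Let $b(y)=(y(1-y))^{q+1}$ on $[0,1]$, with integral $I$. Let $b_{N,i}$ be $b$ transported affinely to the $i$-th cell and extended by zero.

Let $\mathcal G$ be the compact product space of sequences $(G_N)_{N\ge2}$, where $G_N$ is a graph on $\{1,\dots,N\}$ with edge set $E_N$. To such a sequence associate
$$A(t,s)=\sum_Nh_N^{q+1}\sum_{\{i,j\}\in E_N,\ i>j}b_{N,i}(t)\,b_{N,j}(s).$$
The products have supports with disjoint interiors, so the $N$-th term has $C^q$ norm $O(h_N)$. Thus $|A|\le1$, and $\|A\|_{C^q}$ is uniformly bounded.

Take $\mathbf U=\{-1,1\}$, $x_0=0$, $F_0=0$, $g=u$ and $F=xu$. Cut off $g$ and $F$ outside $|x|,|u|\le1$ by fixed $C^r$ piecewise polynomials with rational coefficients and breakpoints. Conditions (i)–(iii) hold, and each oracle value is a rational number depending on at most one graph.

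With $y_{N,i}=(Ih_N)^{-1}\int b_{N,i}u\,dt\in[-1,1]$, we have
$$J(u)=I^2\sum_Nh_N^{q+3}\sum_{\{i,j\}\in E_N}y_{N,i}\,y_{N,j}.$$
Each inner sum is affine in each variable, so it is minimized by a choice of signs. One control realizes all these choices. Hence

$$V=I^2\sum_Nh_N^{q+3}\big(|E_N|-2\operatorname{maxcut}(G_N)\big). \tag{6.1}$$

For a positive integer $a$, let $\mathcal G_a$ consist of the sequences on which the algorithm stops within $ap^a$ steps for every $\varepsilon=1/p$. For fixed $p$, this condition involves only finitely many graphs, so $\mathcal G_a$ is closed. By hypothesis these sets cover $\mathcal G$. By Baire's theorem, some $\mathcal G_a$ contains all sequences with certain fixed initial graphs $G_2,\dots,G_{N_0}$.

Given a graph on $N>N_0$ vertices, put it in position $N$, keep these initial graphs, and let all the others have no edges. The oracles can be simulated in polynomial time. By (6.1), knowing $V$ within $I^2h_N^{q+3}/2$ determines the maximum cut of the given graph. This accuracy is inverse polynomial in $N$, so the maximum cut is computed in polynomial time. That problem is NP-hard [GJS]. ///

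We have not determined whether an exponent independent of $K$, as in (5.2), is possible when the expansion (2.1) is infinite. Our smoothness requirements and reduced dimensions are large, and we have not tried to minimize them. Weakly singular kernels are not covered, because we need a flat remainder. State constraints are not covered, because the proof of theorem 2.1 needs a set of admissible controls that does not depend on $x_0$.
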